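# The Optimal Mistake Bound for Proper Online Learning and a Colorful Helly Theorem for Littlestone Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many mistakes must an online learner make if all of its predictors have to belong to the concept class? Hanneke, Livni, and Moran (2021) proved that $O(LK\log K)$ mistakes suffice, where $L$ is the Littlestone dimension and $K$ is the dual Helly number. The best known lower bound for proper learners was $\Omega(LK)$.

We close this gap. For all $L,K\ge2$ we construct a finite class of VC dimension at most two on which every proper learner makes $\Omega(LK\log K)$ mistakes. This also determines the worst-case complexity of proper learning from equivalence queries.

Two further results show where the logarithm comes from. In VC dimension one, $L(K-1)$ mistakes always suffice. And on every class, an adversary whose counterexample depends only on the round and the current predictor forces at most $L(K-1)$ mistakes. The latter statement is a colorful Helly theorem, and it fails when the hypothesis class differs from the concept class. Our adversary gets around it by choosing a path in a tree online, so that its earlier counterexamples become redundant as it descends.

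## 1 Introduction

A learning algorithm is *proper* if it predicts using members of the class it is learning. In the online model this requirement can be expensive. Singletons over $n$ points can be learned with one mistake, yet a proper learner can be made to err $n-1$ times.

Two parameters govern the cost of learning a class $\mathbb C$ with hypotheses from a class $\mathbb H$. One is the Littlestone dimension $L$ of $\mathbb C$ (Littlestone, 1988). The other is the dual Helly number $K$ of $\mathbb C$ relative to $\mathbb H$, also called the strong consistency dimension (Balcázar et al., 2002; Bousquet et al., 2020). At least $\max\{L,K-1\}$ mistakes are necessary. Chase and Freitag (2020) showed that $K^L$ suffice, and Hanneke, Livni, and Moran (2021) reduced this to $O(LK\log K)$. The case that motivates their work is $\mathbb H=\mathbb C$, where products of singletons require $L(K-1)$ mistakes. This leaves the following question.

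> Can every class be learned properly with $O(LK)$ mistakes?

**Restricted Hypotheses and Proper Hypotheses.** If $\mathbb H$ may be designed separately from $\mathbb C$, a logarithmic factor can be read off from known results. Long (2020; see also Geneson, 2021) showed that bandit feedback can multiply the mistake bound for $k$ labels by $\Omega(k\log k)$. Let $\mathbb C$ consist of the graphs of his linear functions, and let $\mathbb H$ consist of all relations giving each instance at least one label. The dual Helly number of this pair is at most $k$, and a learner for the pair yields a bandit learner.

This reduction makes $K$ small by choosing a large $\mathbb H$, whose members never have to be learned. In the proper case, any function added to lower $K$ becomes a possible target. It can raise $L$, and it can create new unrealizable samples with no small witness. We will see that this is a real obstacle.

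### 1.1 Our Contribution

We describe the results here and state them formally in Section 2.

#### Main Result I: The Logarithm Is Necessary for Proper Learning

> **Main Result I (Theorem 1).** For all $L,K\ge2$ there is a finite class with Littlestone dimension at most $L$, dual Helly number at most $K$, and VC dimension at most $2$, on which every deterministic proper learner makes $\Omega(LK\log K)$ mistakes.

So the algorithm of Hanneke, Livni, and Moran is worst-case optimal among proper learners, up to a constant factor. Their majority-vote algorithm learns the same classes with $O(L)$ mistakes, using votes of a constant number of concepts. To our knowledge, no lower bound of larger order than $LK$ was known for $\mathbb H=\mathbb C$.

#### Main Result II: A Colorful Helly Theorem

Call an adversary *memoryless* if its counterexample is a function of the round number and the current hypothesis. The standard lower bounds $K-1$ and $L(K-1)$ come from such adversaries. For general pairs $(\mathbb C,\mathbb H)$, they can also force the logarithmic factor (Remark 10). Against proper learners they cannot.

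> **Main Result II (Theorem 2).** From any $L(K-1)+1$ unrealizable samples one can select one example each so that the selection is unrealizable. Hence a memoryless adversary forces at most $L(K-1)$ mistakes from proper learners, and this bound is attained.

The first theorem of this kind is Lovász's colorful Helly theorem for convex sets (see Bárány, 1982). Abstract versions were proved by Holmsen and Lee (2021) using the Radon number, and by Pohoata, Yang, and Zhang (2025) using induced matchings. Our proof, like the last of these, is an exchange argument. Their parameter is not bounded in terms of $L$ and $K$, as singletons together with the empty set show.

#### Main Result III: No Logarithm in VC Dimension One

> **Main Result III (Theorem 3).** Every class of VC dimension one can be learned properly with $L(K-1)$ mistakes.

Thus two is the smallest VC dimension, and the smallest Littlestone dimension, at which Main Result I can hold.

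**The Idea of the Construction.** A first attempt is to take $m=\Theta(\log q)$ blocks of $q$ points and let each concept contain one random point of each block. The adversary then labels half of each block negatively, one block after another. This adversary is memoryless, so Main Result II shows that the dual Helly number is too large.

We instead put a block at each internal node of a tree, and attach the concepts to the leaves. Two devices keep the dual Helly number at $O(q)$.

- A concept that is not below a node contains many random points of that node's block. This confines most of any large minimal unrealizable sample to a single path.
- The concepts below a node use only a small *window* of each block above it. The windows shrink geometrically with the distance, and their total size along a path is $O(q)$.

A learner who knew the adversary's path could quickly exhaust a window. The adversary therefore chooses the path as the game proceeds. We design the windows to satisfy an orthogonality relation, which prevents the learner from damaging many paths at once. The path is chosen by a potential function in the spirit of Erdős and Selfridge (1973). Short cycles are removed by the deletion method of Erdős (1959).

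**Other Related Work.** Daskalakis and Golowich (2022) and Chase and Mehalel (2026) study randomized proper learners whose sampled predictor is hidden from the adversary. Their bounds depend on the horizon rather than on $K$. Braverman et al. (2026) show that for finite classes, $O(L)$ proper equivalence queries suffice in expectation against adversaries that treat the hypothesis and the target symmetrically. They also prove a tight bound of order $Lk\log k$ for bandit feedback with $k$ labels. We consider binary labels and an unrestricted adversary.

## 2 Formal Definitions and Main Results

### 2.1 Definitions and Notation

A concept is a function $h:\mathcal X\to\{0,1\}$, which we identify with the set $h^{-1}(1)$. It *satisfies* an example $z=(x,y)$ if $h(x)=y$, and *violates* $z$ otherwise. For a class $\mathbb C$ and a set $S$ of examples, the *version space* $\mathbb C_S$ consists of the concepts in $\mathbb C$ that satisfy all of $S$. The set $S$ is *$\mathbb C$-realizable* if $\mathbb C_S\neq\emptyset$.

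**Online Learning.** In round $t$ a deterministic learner chooses $h_t\in\mathbb H$ and receives an example $z_t$. It makes a mistake if $h_t$ violates $z_t$. We write $\mathrm{MB}(\mathbb C,\mathbb H)$ for the least number of mistakes that a learner can guarantee on all $\mathbb C$-realizable sequences.

To prove $\mathrm{MB}(\mathbb C,\mathbb H)\ge T$, it suffices to give an adversary that answers any $h_1,\dots,h_T\in\mathbb H$, one at a time, with violated examples forming a $\mathbb C$-realizable set. Such an adversary is *memoryless* if there are fixed maps $\varphi_1,\dots,\varphi_T$ with $z_t=\varphi_t(h_t)$.

**Complexity Measures.** We write $\mathrm V(\mathbb C)$ for the VC dimension. The Littlestone dimension $\mathrm L(\mathbb C)$ is the largest depth of a complete binary tree shattered by $\mathbb C$. We use two facts due to Littlestone (1988). First, $\mathrm L(\mathbb C)$ is the optimal mistake bound with unrestricted hypotheses. Second, if $G,G'\subseteq F$ are nonempty, and some example is violated by all of $G$ and satisfied by all of $G'$, then

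$$\min\{\mathrm L(G),\mathrm L(G')\}\le \mathrm L(F)-1. \tag{1}$$

The *dual Helly number* $\mathrm K(\mathbb C,\mathbb H)$ is the least $k\ge2$ such that every $\mathbb H$-unrealizable set has a $\mathbb C$-unrealizable subset of size at most $k$. Put $\mathrm K(\mathbb C)=\mathrm K(\mathbb C,\mathbb C)$. Every version space $F=\mathbb C_S$ has $\mathrm K(F)\le\mathrm K(\mathbb C)$: add $S$ to an $F$-unrealizable set, pass to a small $\mathbb C$-unrealizable subset, and remove $S$ again.

A set $S$ of examples is a *star* if for each $z\in S$ some concept violates $z$ and no other member of $S$. Every minimal unrealizable set is a star.

### 2.2 Summary of Main Results

Hanneke, Livni, and Moran (2021) proved that

$$\mathrm{MB}(\mathbb C,\mathbb C)\le 4\,\mathrm L(\mathbb C)\,\mathrm K(\mathbb C)\ln(2\mathrm K(\mathbb C)).$$

Our main theorem matches this bound.

**Theorem 1.** *There is a universal constant $c>0$ such that for all integers $L,K\ge2$, some finite class $\mathbb C$ satisfies $\mathrm V(\mathbb C)\le2$, $\mathrm L(\mathbb C)\le L$, $\mathrm K(\mathbb C)\le K$, and*

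$$\mathrm{MB}(\mathbb C,\mathbb C)\ge c\,LK\ln K .$$

In the next two theorems, $\mathbb C$ is a nonempty class, possibly infinite, for which $L=\mathrm L(\mathbb C)$ and $K=\mathrm K(\mathbb C)$ are finite.

**Theorem 2.** *Let $S_1,\dots,S_T$ be $\mathbb C$-unrealizable sets, not necessarily distinct. If $\{z_1,\dots,z_T\}$ is $\mathbb C$-realizable for every choice of $z_t\in S_t$, then $T\le L(K-1)$. In particular, a memoryless adversary for $(\mathbb C,\mathbb C)$ lasts at most $L(K-1)$ rounds.*

**Theorem 3.** *If $\mathrm V(\mathbb C)\le1$, then $\mathrm{MB}(\mathbb C,\mathbb C)\le L(K-1)$.*

### 2.3 Consequences for Equivalence Queries

The number of proper equivalence queries needed to learn $\mathbb C$ in the model of Angluin (1988) is $\mathrm{MB}(\mathbb C,\mathbb C)+1$. Its maximum over classes with Littlestone dimension at most $L$ and strong consistency dimension at most $K$ is therefore $\Theta(LK\log K)$, for all $L,K\ge2$.

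We do not determine the leading constant. Also, our adversary settles on a target only at the end of the game, so Theorem 1 does not cover randomized learners facing a target fixed in advance.

## 3 A Hard Class of Littlestone Dimension Two

This section proves the following proposition. The *incidence graph* of a family of concepts is the bipartite graph joining each concept to the points it contains.

**Proposition 4.** *Let $q$ be a sufficiently large power of two, and let $m=\lfloor(\log_2q)/25\rfloor$. There is a class $\mathbb B$, on a finite domain partitioned into blocks, with the following properties.*

1. *The incidence graph has no cycle of length $4$ or $6$, and $\mathrm L(\mathbb B)\le2$.*
2. *Every star has at most $4q+2$ examples. In particular, $\mathrm K(\mathbb B)\le4q+2$.*
3. *Every concept meets every block. Moreover, an adversary can answer any $mq/32$ hypotheses, each meeting every block, with violated examples that form a $\mathbb B$-realizable set.*

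Item 2 also bounds the star number of Hanneke and Yang (2015). So in dimension two the logarithm remains necessary when $K$ is replaced by that parameter.

Throughout this section, $\Sigma$ is an alphabet of size $q$ and $w=\lceil\log_2m\rceil$. Asymptotic notation refers to $q\to\infty$. Note that $2^{25m}\le q<2^{25m+25}$.

Let $\mathcal T$ be the tree of words over $\{1,\dots,8\}$ of length at most $m$. We write $|u|$ for the length of $u$ and $u^-$ for its parent. We write $v\preceq u$ if $v$ is a prefix of $u$, and $v\prec u$ if it is a proper prefix.

### 3.1 Supporting Lemmas

The first lemma constructs the windows.

**Lemma 5.** *There are sets $A(u)\subseteq\Sigma$, for $u\in\mathcal T$, with $A(u)\subseteq A(u^-)$ and $|A(u)|=q\,2^{-\min\{|u|,w\}}$, such that the following holds. For every $R\subseteq\Sigma$, the densities $\rho(u)=|R\cap A(u)|/|A(u)|$ satisfy*

$$\sum_{|u|\ge1}2^{-|u|}\bigl(\rho(u)-\rho(u^-)\bigr)^2\le\frac{|R|}{q}. \tag{2}$$

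**Proof.** Identify $\Sigma$ with $\mathbb F_2^{\log_2q}$, and let $r=3w+1$. For large $q$ we have $wr\le\log_2q$, so each $\xi\in\Sigma$ has disjoint groups of coordinates $\xi_1,\dots,\xi_w\in\mathbb F_2^r$. For each $1\le t\le w$, assign distinct nonzero vectors $\alpha_u\in\mathbb F_2^r$ to the $8^t$ words $u$ of length $t$, and put $\chi_u(\xi)=(-1)^{\langle\alpha_u,\xi_t\rangle}$.

The set at the root is $\Sigma$. Define

$$A(u)=\{\xi\in A(u^-):\chi_u(\xi)=1\}\quad\text{if }1\le|u|\le w,$$

and $A(u)=A(u^-)$ if $|u|>w$. Each of the first $w$ steps imposes a nontrivial linear equation on a new group of coordinates, so the sizes are as stated.

For $1\le|u|\le w$ let

$$\psi_u=\chi_u\mathbf 1_{A(u^-)}=2\cdot\mathbf 1_{A(u)}-\mathbf 1_{A(u^-)}.$$

These functions are orthogonal under the uniform probability measure on $\Sigma$. Indeed, if $u\ne u'$ and $t=|u|\ge|u'|$, then $\psi_u\psi_{u'}$ is a function of $\xi_1,\dots,\xi_{t-1}$ times a nontrivial character of $\xi_t$. Moreover,

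$$\|\psi_u\|^2=2^{1-|u|},\qquad \langle\mathbf 1_R,\psi_u\rangle=2^{1-|u|}\bigl(\rho(u)-\rho(u^-)\bigr).$$

Bessel's inequality gives $\sum_{1\le|u|\le w}2^{1-|u|}(\rho(u)-\rho(u^-))^2\le|R|/q$. The terms of (2) with $|u|>w$ vanish, so (2) follows. ∎

For a node $v$ and a descendant $u=vu'$, we call $A_v(u)=A(u')$ the *window of $u$ at $v$*. The next lemma says that a path can be chosen online so that no window of its leaf is badly damaged.

**Lemma 6.** *Consider the following game, starting at the root $v_0$. For $j=0,\dots,m-1$, an opponent chooses $R_j\subseteq\Sigma$ with $|R_j|\le q/32$, and we then choose a child $v_{j+1}$ of $v_j$. We have a strategy guaranteeing that*

$$|R_j\cap A_{v_j}(v_m)|\le\tfrac12|A_{v_j}(v_m)|\qquad\text{for all }0\le j<m. \tag{3}$$

**Proof.** Once $R_j$ is chosen, let $\rho_j(u)$ be its density in $A_{v_j}(u)$, for $u\succeq v_j$. For $u\succ v_j$ define the charge

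$$\gamma_j(u)=2^{|u|-j}\bigl(\rho_j(u)-\rho_j(u^-)\bigr)^2 .$$

By (2),

$$\sum_{u\succ v_j}4^{-(|u|-j)}\gamma_j(u)\le\frac1{32}. \tag{4}$$

For a node $v$ whose proper prefixes are $v_0,\dots,v_{|v|-1}$, define

$$\Phi(v)=\sum_{i<|v|}\ \sum_{u\succeq v}4^{-(|u|-|v|)}\gamma_i(u).$$

This depends only on $v$ and $R_0,\dots,R_{|v|-1}$. Our strategy is to move to a child of smallest potential $\Phi$.

The subtrees of the eight children of $v_j$ partition its proper descendants. Using (4) for the term $i=j$, we obtain

$$\sum_{v:\,v^-=v_j}\Phi(v)=4\sum_{i\le j}\ \sum_{u\succ v_j}4^{-(|u|-j)}\gamma_i(u)\le4\Bigl(\Phi(v_j)+\frac1{32}\Bigr).$$

Hence $\Phi(v_{j+1})\le\frac12(\Phi(v_j)+\frac1{32})$. Since $\Phi(v_0)=0$, we have $\Phi(v_j)\le\frac1{32}$ for all $j$.

In particular $\gamma_i(v_j)\le\frac1{32}$ whenever $i<j$, which means that

$$|\rho_i(v_j)-\rho_i(v_{j-1})|\le 2^{-(j-i)/2}/\sqrt{32}.$$

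We sum these increments, starting from $\rho_i(v_i)=|R_i|/q$:

$$\rho_i(v_m)\le\frac1{32}+\frac1{\sqrt{32}}\sum_{t\ge1}2^{-t/2}=\frac1{32}+\frac{1+\sqrt2}{\sqrt{32}}<\frac12 .$$

This is (3). ∎

### 3.2 The Random Class

The domain $\mathcal X$ has one block $\{v\}\times\Sigma$ for each internal node $v$ of $\mathcal T$. Thus $|\mathcal X|\le8^mq$.

Attach $4^mq$ indices to each leaf, for a total of $N=32^mq$ indices, and write $\ell(i)$ for the leaf of index $i$. Let $p=m^2/q$. For each $i$ form a random set $c_i\subseteq\mathcal X$ as follows, independently over all indices and blocks.

- If $v\prec\ell(i)$, then $c_i$ contains exactly one point $(v,\xi)$ of the block of $v$, where $\xi$ is uniform in $A_v(\ell(i))$.
- Otherwise, $c_i$ contains each point of the block of $v$ independently with probability $p$.

An *induced matching* of size $s$ consists of distinct points $x_1,\dots,x_s$ and distinct indices $i_1,\dots,i_s$ such that $x_a\in c_{i_b}$ if and only if $a=b$. A pair $(a,b)$, possibly with $a=b$, is *exposed* if the node of $x_a$ is not a prefix of $\ell(i_b)$.

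**Lemma 7.** *With probability $1-o(1)$, all of the following hold.*

*(a) Every $c_i$ meets every block.*

*(b) For every root-to-leaf path $v_0,\dots,v_m$ and all $R_0,\dots,R_{m-1}\subseteq\Sigma$ satisfying (3), at least $q$ indices $i$ attached to $v_m$ have $c_i$ disjoint from $\bigcup_j(\{v_j\}\times R_j)$.*

*(c) The incidence graph of the indexed family $(c_i)$ has fewer than $q$ cycles of length $4$ or $6$.*

*(d) Every induced matching of size $s=4q$ has at most $s^2/100$ exposed pairs.*

**Proof.** (a) A given set misses a given block with probability at most $(1-p)^q\le e^{-m^2}$. There are $2^{O(m)}$ pairs of an index and a block.

(b) Fix the path and the sets $R_j$. Each index attached to $v_m$ qualifies independently, with probability at least $2^{-m}$. The expected number that qualify is at least $2^mq$. By the Chernoff bound, fewer than $q$ qualify with probability at most $\exp(-2^mq/8)$. There are at most $8^m2^{mq}$ choices of the path and the sets, so a union bound applies.

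(c) Every window has at least $q2^{-w}\ge q/(2m)$ elements. So a given point lies in $c_i$ with probability at most $p$. For two distinct points these events are independent or mutually exclusive, so both occur with probability at most $p^2$. The expected number of cycles of length $2k$ is therefore at most

$$(N|\mathcal X|p^2)^k\le(2^{8m}m^4)^k.$$

The sum over $k=2,3$ is $O(2^{24m}m^{12})=o(q)$. Now apply Markov's inequality.

(d) Fix distinct points and distinct indices with more than $s^2/100$ exposed pairs. For them to form an induced matching, the independent coin of each exposed pair must have a prescribed outcome. Since $p\le1/2$, this has probability at most

$$(1-p)^{s^2/100}\le\exp(-sm^2/25).$$

There are at most $(N|\mathcal X|)^s=\exp(O(sm))$ choices of points and indices, so a union bound applies again. ∎

Fix an outcome satisfying (a)–(d). Delete one index from each cycle of length $4$ or $6$, and let $\mathbb B$ consist of the sets of the remaining indices. Fewer than $q$ indices are deleted.

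### 3.3 The Dual Helly Number of the Class

**Lemma 8.** *There is no induced matching of size $s=4q$.*

**Proof.** Suppose there is one. Call $a$ *good* if at most $s/10$ pairs $(a,b)$ are exposed. By (d), at least $9s/10$ values of $a$ are good.

If $a$ is good, the node of $x_a$ is a prefix of $\ell(i_b)$ for at least $9s/10$ values of $b$. Any two such nodes have a common descendant, so they all lie on one path. Let $v^*$ be the deepest of them. Then at least $4s/5$ values of $a$ are good and also satisfy $v^*\prec\ell(i_a)$.

Take such an $a$ and write $x_a=(v,\xi)$. We have $v\preceq v^*\prec\ell(i_a)$ and $x_a\in c_{i_a}$. Hence

$$\xi\in A_v(\ell(i_a))\subseteq A_v(v^*).$$

The number of points $(v,\xi)$ with $v\preceq v^*$ and $\xi\in A_v(v^*)$ is

$$\sum_{t=0}^{|v^*|}q\,2^{-\min\{t,w\}}\le2q+mq\,2^{-w}\le3q .$$

The points $x_a$ are distinct, so $4s/5\le3q$. This contradicts $s=4q$. ∎

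### 3.4 The Adversary

The adversary labels every point $0$ and proceeds as follows.

> 0. Let $v_0$ be the root. For $j=0,\dots,m-1$, carry out Steps 1–3.
> 1. Set $R_j=\emptyset$.
> 2. Repeat $q/32$ times: receive a hypothesis $h$, choose $\xi\in\Sigma$ with $h(v_j,\xi)=1$, present the example $((v_j,\xi),0)$, and add $\xi$ to $R_j$.
> 3. Choose $v_{j+1}$ by the strategy of Lemma 6.

**Proof of Proposition 4.** For item 1, the short cycles have been deleted. In particular, two distinct points lie in at most one concept. Consider the learner that predicts $1$ only on points already seen to be positive, until it has seen two such points. It then knows the target and has made two mistakes. So $\mathrm L(\mathbb B)\le2$.

For item 2, let $S$ be a star. Its negative examples, together with their witnessing concepts, form an induced matching. By Lemma 8 there are at most $4q-1$ of them. If $S$ had four positive examples, the witnesses of the first two would be distinct concepts containing both the third point and the fourth. This is impossible, so $|S|\le4q+2$.

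For item 3, every concept meets every block by (a). Step 2 can be carried out for any hypothesis that meets every block, and the hypothesis violates the example presented. Lemma 6 guarantees (3) at the end. By (b), at least $q$ indices have sets satisfying all $mq/32$ examples, and at least one of these indices was not deleted. ∎

## 4 The Lower Bound for Every Littlestone Dimension

A direct product of copies of $\mathbb B$ would have large VC dimension. We instead arrange the copies in a tree.

Fix $d\ge1$, and regard $\mathbb B$ as an alphabet. The new domain contains a *copy* $\{\tau\}\times\mathcal X$ for each word $\tau$ over $\mathbb B$ of length less than $d$. The *level* of this copy is $|\tau|$. For each word $\sigma=\sigma_1\sigma_2\cdots$ over $\mathbb B$ of length at most $d$, including the empty word, define

$$h_\sigma(\tau,x)=\begin{cases}\sigma_{|\tau|+1}(x)&\text{if }\tau\prec\sigma,\\ 1&\text{otherwise.}\end{cases}$$

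Let $\mathbb B_d$ be the class of all these functions. On each copy, $h_\sigma$ is either a member of $\mathbb B$ or the constant $1$. Moreover, $h_\sigma(\tau,x)=0$ implies $\tau\prec\sigma$.

**Proposition 9.** *We have $\mathrm L(\mathbb B_d)\le3d$, $\mathrm V(\mathbb B_d)\le2$, $\mathrm K(\mathbb B_d)\le4q+3$, and $\mathrm{MB}(\mathbb B_d,\mathbb B_d)\ge dmq/32$.*

**Proof.** *Littlestone dimension.* On each level, the target differs from the constant $1$ on at most one copy. Predict $1$ on that level until the first mistake there, which identifies the copy. Then run the two-mistake learner for $\mathbb B$ on that copy. This costs at most three mistakes per level.

*VC dimension.* Suppose three points are shattered. Some concept labels them all $0$, so their copies can be ordered as $\tau_1\preceq\tau_2\preceq\tau_3$. If $\tau_1\ne\tau_3$, then the label $0$ on the third point determines the label of the first. So all three lie in one copy. The patterns $110$, $101$, and $011$ then come from three members of $\mathbb B$. These give a cycle of length $6$, a contradiction.

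*Dual Helly number.* Let $S$ be unrealizable. It contains a negative example, since the constant $1$ is in the class. Choose a negative example $z^*\in S$ whose copy $\tau$ has the largest level. Every $h_\sigma$ satisfying $z^*$ has $\tau\prec\sigma$.

Consider $z\in S$ in a copy $\tau'\ne\tau$.

- If $\tau\prec\tau'$, then $z$ is positive, and $h_{\tau b}$ satisfies it for every $b\in\mathbb B$.
- Otherwise, all $h_\sigma$ with $\tau\prec\sigma$ agree on the point of $z$. If they violate $z$, then $\{z^*,z\}$ is unrealizable and we are done.

We may thus assume that every $h_{\tau b}$ satisfies all examples of $S$ outside the copy $\tau$. The examples of $S$ inside that copy are then $\mathbb B$-unrealizable, and some $4q+2$ or fewer of them already are. Adding $z^*$ to these gives a $\mathbb B_d$-unrealizable set.

*Mistake bound.* Start with the empty word $\tau$, and run the adversary of Proposition 4 on the copy $\tau$. This is possible because every member of $\mathbb B_d$ meets every block of every copy. After $mq/32$ mistakes, choose $b\in\mathbb B$ satisfying the examples just presented. Replace $\tau$ by $\tau b$ and repeat. After $d$ stages we have a word $\sigma$ of length $d$, and $h_\sigma$ satisfies all the examples. ∎

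**Proof of Theorem 1.** Let $q_0$ be a power of two from which Proposition 4 holds.

Suppose $K\ge4q_0+3$, and let $q$ be the largest power of two with $4q+3\le K$. Then $q\ge K/11$, so $mq/32=\Omega(K\ln K)$. For $L=2$, take $\mathbb B$, which has $\mathrm V(\mathbb B)\le\mathrm L(\mathbb B)\le2$. For $L\ge3$, take $\mathbb B_d$ with $d=\lfloor L/3\rfloor\ge L/5$.

If $K<4q_0+3$, take the $2^L$ thresholds on $2^L-1$ ordered points. This class has VC dimension $1$, dual Helly number $2$, and Littlestone dimension $L$. It requires $L$ mistakes, and $L\ge cLK\ln K$ for a small enough universal constant $c$. ∎

## 5 A Colorful Helly Theorem for Littlestone Classes

**Proof of Theorem 2.** A *selection* from a list of sets consists of one example from each. We prove the following for every nonempty version space $F$ of $\mathbb C$, by induction on $\mathrm L(F)$:

*If $S_1,\dots,S_T$ are $F$-unrealizable and every selection is $F$-realizable, then $T\le\mathrm L(F)(K-1)$.*

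Assume $T\ge1$. A *colored set* is a finite set $P$ of pairs $(t,z)$ with $z\in S_t$, where $t$ is the color of the pair. The *excess* of $P$ is $|P|$ minus the number of colors it uses. Passing to a subset does not increase the excess.

Among colored sets whose examples are $F$-unrealizable, choose $P$ of minimum excess. Such sets exist, since $S_1$ has a finite $F$-unrealizable subset. As $\mathrm K(F)\le K$, we may assume $|P|\le K$.

A colored set of excess zero extends to a selection and is therefore realizable. So $P$ has positive excess. It contains two distinct pairs $(t,z)$ and $(t,z')$ of the same color, and it uses at most $K-1$ colors.

Let $G$ consist of the concepts in $F$ satisfying the examples of $P\setminus\{(t,z)\}$. Adding one pair of each color not used by $P$ to $P\setminus\{(t,z)\}$ gives a set of smaller excess than $P$. That set must be realizable. Hence $G$ is nonempty, and every selection from the sets of the unused colors is $G$-realizable. There are at least $T-(K-1)$ such sets, and each is $G$-unrealizable.

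The same holds for the version space $G'$ defined by $P\setminus\{(t,z')\}$. Every concept in $G$ violates $z$, and every concept in $G'$ satisfies $z$. By (1), one of the two has Littlestone dimension at most $\mathrm L(F)-1$.

If $\mathrm L(F)=0$ this is impossible, so $T=0$ in the base case. Otherwise, the induction hypothesis gives

$$T-(K-1)\le(\mathrm L(F)-1)(K-1),$$

as required.

Finally, given a memoryless adversary for $(\mathbb C,\mathbb C)$, put $S_t=\varphi_t(\mathbb C)$. This set is unrealizable, because each $h$ violates $\varphi_t(h)$. Every selection is the adversary's response to some sequence of hypotheses, so it is realizable. ∎

The bound is attained for all $L\ge1$ and $K\ge2$. Take $L$ rows of $K$ points, and let the concepts be the sets with exactly one point in each row. This class has Littlestone dimension $L$ and dual Helly number $K$. A memoryless adversary can spend $K-1$ rounds on each row, labeling the hypothesis's point in that row $0$.

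**Remark 10.** The bound on memoryless adversaries depends on having $\mathbb H=\mathbb C$. Fix a path $v_0,\dots,v_m$ in Section 3, and let $\mathbb C$ consist of the concepts of $\mathbb B$ attached to $v_m$. For $0\le j\le m-w$, the set $W_j=\{v_j\}\times A_{v_j}(v_m)$ has size $k=q2^{-w}$. Let $\mathbb H\supseteq\mathbb C$ consist of all sets meeting every $W_j$.

An $\mathbb H$-unrealizable sample either gives some point both labels or labels all of some $W_j$ negatively. So $\mathrm K(\mathbb C,\mathbb H)\le k$, while $\mathrm L(\mathbb C)\le2$. By Lemma 7(b) and (c), a memoryless adversary can spend $k/2$ rounds on each $W_j$. It forces $(m-w+1)k/2=\Omega(k\log k)$ mistakes.

## 6 Proper Learning in VC Dimension One

**Proof of Theorem 3.** The learner ignores rounds without mistakes. Let $F$ be its version space and $d=\mathrm L(F)$. If $d=0$, then $F$ is a single concept and no further mistakes occur. For $d\ge1$, we show that at most $K-1$ mistakes lower the dimension.

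Let $S$ be the set of examples $z$ with $\mathrm L(F_{\{z\}})=d$. If some $h\in F$ satisfies $S$, the learner uses $h$, and one mistake lowers the dimension.

Otherwise, choose a minimal $F$-unrealizable set $\{z_1,\dots,z_k\}\subseteq S$ with $k$ as large as possible. Then $k\le K$. Each example in $S$ is realizable, and (1) rules out $k=2$. So $k\ge3$.

Let $F_i$ consist of the concepts in $F$ that violate $z_i$. By (1), $\mathrm L(F_i)<d$. For $i\ne j$, minimality and $k\ge3$ give concepts that violate only $z_i$, only $z_j$, and neither. As $\mathrm V(\mathbb C)\le1$, no concept violates both. Thus $F_1,\dots,F_k$ partition $F$.

Let $U_i$ be the set of examples satisfied by all of $F\setminus F_i$ and by at least one member of $F_i$. Since $F\setminus F_i=F_{\{z_i\}}$, we have $U_i\subseteq S$.

We claim that some $h_i\in F_i$ satisfies $U_i$. If not, take a minimal $F_i$-unrealizable set $U\subseteq U_i$, which exists because $\mathrm K(F_i)\le K$. It has at least two elements. The set $U\cup\{z_j:j\ne i\}$ is $F$-unrealizable, and it is minimal:

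- Without $z_j$, it is satisfied by any member of $F_j$.
- Without an element of $U$, it is satisfied by some member of $F_i$.

This set has more than $k$ elements, contrary to the choice of $k$.

Next, any example $z$ violated by $h_i$ is violated by all of $F_i$ or by all of $F\setminus F_i$. Suppose instead that $a\in F_i$ and $b\in F\setminus F_i$ both satisfy $z$. Since $z\notin U_i$, some $b'\in F\setminus F_i$ violates $z$. Then $h_i,a,b,b'$ shatter the points of $z_i$ and $z$, a contradiction.

The learner now uses $h_1,h_2,\dots$ in turn, moving on after each mistake. A mistake of $h_i$ either removes all of $F_i$ or confines the version space to $F_i$. After at most $k-1$ mistakes, the version space lies in a single $F_i$, which has dimension less than $d$. ∎
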